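\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbf M}
\newcommand{\F}{\mathcal F}

\title{\bf Bayes Factor Rates for Nested Exponential Families Without the Laplace Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pisano, Naiman and Priebe on linearly nested exponential families with conjugate priors: the log Bayes factor grows linearly in the sample size under the full model and decreases logarithmically under the nested model, with explicit coefficients. The proof uses no estimator, no Gaussian approximation and no limit in distribution. We rescale the posterior about a fixed parameter value and bound it between multiples of $\mathbf 1\{|u|\le1\}$ and $e^{-|u|}$. Integration gives one deterministic inequality for the Bayes factor, and both rates then follow from Chebyshev's inequality. The same bound also yields the limiting difference between flexibility and the BIC penalty. The results hold almost surely as well, and the priors need not be proper.
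\end{abstract}
\noindent{\it Keywords:} Bayes factor, Bayesian evidence, flexibility, conjugate prior, log-concavity

\section{Introduction}

Bayesian model selection compares candidate models through their evidences, that is, their likelihoods integrated against their priors. For a model with $k$ parameters and $n$ observations, the customary large-sample description of the log-evidence is
\begin{equation}\label{bic}
\text{log-likelihood}(\hat\theta_n)-\frac k2\log n+O_p(1),
\end{equation}
where $\hat\theta_n$ maximizes the likelihood or the posterior. The first two terms form the Bayesian information criterion (BIC) of \citet{Schwarz}; see also \citet{Haughton}. The exact amount by which the log-likelihood exceeds the log-evidence was named \textit{flexibility} by \citet{RP}.

\citet{PNP}, hereafter PNP, studied these quantities for exponential families with conjugate priors. Their main result, Theorem 2.2, gives the exact rates at which the Bayes factor between a family and a linear subfamily diverges. Their proof has two parts. A Laplace approximation (their Theorem 2.1) gives (\ref{bic}) for each model. A central limit theorem, the delta method and a Wilks-type lemma then show that, under the nested model, the two fitted log-likelihoods differ by $O_p(1)$. Expansion about an estimator is also the usual route to such rates in more general models \citep{Consonni,RR}. For concave log-likelihoods it was shortened considerably by \citet{HP}. Alternatively, one can derive a Gaussian approximation about the true parameter, as do \citet{CB}, \citet{BC} and, by convex analysis alone, \citet{Brunel}.

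In this article we show that neither an estimator nor a Gaussian approximation is needed. Flexibility may be evaluated at any parameter value, and we evaluate it at the point of each model nearest the truth. Under the nested model the two likelihoods then cancel exactly. What remains is to find each posterior normalizing constant up to a bounded factor. For this it suffices to trap the rescaled posterior between two integrable functions, which takes one Taylor inequality and one use of concavity.

The individual devices have earlier sources. The freedom to choose the point of evaluation is the identity of \citet{Chib}, applied to Bayes factor consistency by \citet{CK}. Extending a bound from a sphere to its exterior by concavity is a standard step, used by \citet[Lemma 2 and Theorem 4.2]{HP}, \citet{BC} and \citet{Brunel}; convexity arguments for exponential family posteriors go back at least to \citet{CM}. Two-sided bounds on the evidence were obtained under other hypotheses by \citet[Lemma 1]{Marin} and \citet{BP}. Our contribution is to reduce the whole of PNP's theorem to one elementary pointwise inequality, Lemma \ref{sandwich}.

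The article is organized as follows. Section 2 describes the setting and states the two theorems, numbered as in PNP. Section 3 specializes the rates to Gaussian variance structures, and Section 4 compares the argument with earlier ones. The proofs are in the Appendix.

\subsection{Notation and Terminology}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\dot A$ and $\ddot A$ for the gradient and Hessian of a function $A$. Convex functions may take the value $+\infty$ and concave functions the value $-\infty$, with $e^{-\infty}=0$. The maximum \textit{a posteriori} (MAP) estimate is the maximizer of likelihood times prior. Probability statements refer to a fixed true parameter $\theta_0$; if $\theta_0$ is drawn from a prior, they hold conditionally on it.

\section{Evidence and Flexibility}

For a likelihood $L_n$ and a prior $\rho$, the evidence is $E^{(n)}=\int L_n(\theta)\rho(\theta)\,d\theta$. The flexibility $\F(\theta)$ is the log-ratio of posterior to prior at $\theta$, so that
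\begin{equation}\label{identity}
\log E^{(n)}=\log L_n(\theta)-\F(\theta)
\end{equation}
at every point of the parameter space.

\subsection{Flexibility for a Canonical Exponential Family}

Consider a canonical exponential family of rank $k$,
\[
f(x\mid\theta)=h(x)\exp\{\langle\theta,T(x)\rangle-A(\theta)\},
\]
whose natural parameter space $\Theta=\{\theta\in\R^k:A(\theta)<\infty\}$ is open. We use the following basic facts \citep[Chapters 1 and 2]{Brown}. The function $A$ is convex and lower semicontinuous on $\R^k$. On $\Theta$ it is smooth, $\dot A(\theta)$ is the mean of $T(X)$, and $\ddot A(\theta)$ is its covariance matrix, which is positive definite.

Throughout, $X_1,X_2,\dots$ are i.i.d.\ from $f(\cdot\mid\theta_0)$ with $\theta_0\in\Theta$, and
\[
T_n=\sum_{i=1}^nT(X_i),\qquad t=\dot A(\theta_0),\qquad W_n=\frac{T_n-nt}{\sqrt n}.
\]
The conjugate prior vanishes off $\Theta$, and on $\Theta$ it is
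\[
\rho(\theta)=H\exp\{\langle\tau,\theta\rangle-mA(\theta)\}.
\]
It can be normalized when $m>0$ and $\tau/m$ is interior to the convex support of $T(X)$ \citep{DY}. We do not need these conditions, and allow any $H>0$, $\tau\in\R^k$ and $m\ge0$, including the flat prior. With an improper prior the evidence may be infinite in small samples, but the proofs show that almost surely it is finite for all large $n$.

\begin{theorem}\label{flex}
Almost surely, the MAP estimate $\hat\theta_n$ exists and is unique for all large $n$, converges to $\theta_0$, and satisfies
\[
\F(\hat\theta_n)-\frac k2\log n\;\to\;-\log\rho(\theta_0)+\frac12\log\det\frac{\ddot A(\theta_0)}{2\pi}.
\]
Equivalently, with $\mathrm{BIC}=\log L_n(\hat\theta_n)-\frac k2\log n$,
\[
\log E^{(n)}-\mathrm{BIC}\;\to\;\log\rho(\theta_0)-\frac12\log\det\frac{\ddot A(\theta_0)}{2\pi}.
\]
\end{theorem}

\begin{remark}
PNP print the same limit in both displays. By (\ref{identity}) the two left-hand sides are negatives of each other, so we have corrected the sign of the second limit.
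\end{remark}

\subsection{Linearly Nested Submodels}\label{nested}

Call the model above $F$. Let $\M\in\R^{\ell\times k}$ have rank $\ell<k$, and suppose that the open set $\mathcal E=\{\eta\in\R^\ell:\M^\top\eta\in\Theta\}$ is nonempty. The nested model $N$ consists of the densities $f(\cdot\mid\M^\top\eta)$ with $\eta\in\mathcal E$. It is a canonical exponential family of rank $\ell$, with statistic $\M T$ and log-partition function $B(\eta)=A(\M^\top\eta)$. Its prior on $\mathcal E$ is
\[
\rho_N(\eta)=G\exp\{\langle\upsilon,\eta\rangle-wB(\eta)\},\qquad G>0,\quad\upsilon\in\R^\ell,\quad w\ge0.
\]

We recall why $N$ has a point nearest the truth. The Kullback--Leibler divergence
\[
D(\theta)=A(\theta)-A(\theta_0)-\langle\theta-\theta_0,t\rangle
\]
is convex and lower semicontinuous, vanishes at $\theta_0$, and is positive elsewhere because $A$ is strictly convex on $\Theta$. It is thus bounded away from zero on the unit sphere about $\theta_0$, and by convexity grows at least linearly beyond that sphere. Hence $\eta\mapsto D(\M^\top\eta)$ attains its minimum at some $\tilde\eta_0\in\mathcal E$. Its gradient vanishes there, so
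\begin{equation}\label{match}
\dot B(\tilde\eta_0)=\M t.
\end{equation}
Since $B$ is strictly convex on $\mathcal E$, this is the point $\dot B^{-1}(\M\dot A(\theta_0))$ in PNP's statement. Put
\[
\Delta=\theta_0-\M^\top\tilde\eta_0,\qquad K=D(\M^\top\tilde\eta_0).
\]
If $\theta_0\in\M^\top(\mathcal E)$, then $\Delta=0$ and $K=0$. Otherwise $K>0$.

\subsection{Divergence Rates of Bayes Factors}

Let $E_F^{(n)}$ and $E_N^{(n)}$ be the evidences of the two models. The main theorem is the following.

\begin{theorem}\label{main}
If $\theta_0\in\Theta\setminus\M^\top(\mathcal E)$, then
\begin{equation}\label{linear}
\frac1n\log\frac{E_F^{(n)}}{E_N^{(n)}}\;\to\;
\langle\theta_0-\M^\top\tilde\eta_0,\dot A(\theta_0)\rangle-\big(A(\theta_0)-A(\M^\top\tilde\eta_0)\big)=K>0.
\end{equation}
If $\theta_0\in\M^\top(\mathcal E)$, then
\begin{equation}\label{logarithmic}
\frac1{\log n}\log\frac{E_F^{(n)}}{E_N^{(n)}}\;\to\;-\frac{k-\ell}2<0.
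\end{equation}
Both limits hold in probability, and also almost surely.
\end{theorem}

PNP state the theorem for proper priors and convergence in probability. We obtain both cases from one deterministic statement: there is a constant $C$, depending on neither $n$ nor the data, such that
\begin{equation}\label{master}
\bigg|\log\frac{E_F^{(n)}}{E_N^{(n)}}-nK-\sqrt n\,\langle\Delta,W_n\rangle+\frac{k-\ell}2\log n\bigg|\le C(1+|W_n|)^2
\end{equation}
whenever $C(1+|W_n|)\le\sqrt n$. The proof, given in the Appendix, does not use Theorem \ref{flex}.

\section{Bayes Factors for Gaussian Precision}

PNP's application concerns observations from $N(0,\Sigma)$ in dimension $d\ge2$, with canonical parameter $\frac12\Sigma^{-1}$. The scalar, diagonal and arbitrary covariance structures are linearly nested models of ranks $1$, $d$ and $d(d+1)/2$.

By (\ref{match}), the nearest diagonal covariance is $\tilde\Sigma=\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{dd})$ and the nearest scalar covariance is $\tilde\Sigma=(\mathrm{tr}\,\Sigma/d)I_d$. In both cases $\mathrm{tr}(\tilde\Sigma^{-1}\Sigma)=d$, so the linear rate is
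\[
K=\frac12\bigg\{\mathrm{tr}(\tilde\Sigma^{-1}\Sigma)-d+\log\frac{\det\tilde\Sigma}{\det\Sigma}\bigg\}
=\frac12\log\frac{\det\tilde\Sigma}{\det\Sigma}.
\]
This recovers the Hadamard ratio and the ratio of arithmetic to geometric means found in Section 3.4 of PNP, here in terms of the true covariance. When the smaller structure is correct, the coefficient of $\log n$ is minus one half of the difference in ranks.

\section{Discussion}

Apart from the basic properties of $A$, the proof of Theorem \ref{main} in PNP's form uses Taylor's theorem, concavity along a ray, and Chebyshev's inequality. The earlier arguments known to us each require more.

Those centered at an estimator need a Laplace approximation with a controlled remainder, such as Theorem 5 of \citet{Miller}, and a separate bound on the fitted likelihood ratio. In the economical treatment of \citet{HP}, these rest on uniform convergence of random convex functions, a lemma locating their minimizers, and a stochastic dominated convergence theorem. None of these steps occurs in our proof of the rates.

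The closest argument is the proof of Theorem 2 of \citet{Brunel}. It is also centered at the true parameter, and the logarithmic rate could be deduced from its estimate of the normalizing constant. It uses locally uniform convergence to a quadratic, bounds the tail by convexity, compares with a Gaussian integral, and lets the radius of localization grow. We keep only the convexity step. The tail need only be integrable rather than negligible, so no limit of integrals has to be taken.

The bounds of \citet{Marin} and \citet{BP} also avoid a Gaussian limit, but rest respectively on tail and prior-mass conditions and on posterior concentration. Here conjugacy makes the whole posterior log-concave with a Hessian free of the data, and no such input is needed.

These works cover much wider classes of models, and our comparison concerns only the theorem at hand. Almost sure convergence at the linear rate, in particular, is known in great generality \citep{CMB}. For the constant in Theorem \ref{flex} we do take a Gaussian limit. That proof is the classical dominated convergence argument, with the dominating function supplied by Lemma \ref{sandwich}.

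\section*{Appendix}

\subsection*{Preliminary Lemma}

In this subsection the data are fixed and arbitrary. Take any $\theta\in\Theta$, put $s=\sqrt{n+m}$, and for $u\in\R^k$ define
\[
\phi(u)=\frac{\langle T_n+\tau,u\rangle}{s}-s^2\{A(\theta+u/s)-A(\theta)\}.
\]
Thus $e^{\phi(u)}$ is the ratio of $L_n\rho$ at $\theta+u/s$ to its value at $\theta$. A change of variables gives $E^{(n)}=L_n(\theta)\rho(\theta)s^{-k}\int e^\phi$, that is,
\begin{equation}\label{rescale}
\F(\theta)=\frac k2\log(n+m)-\log\rho(\theta)-\log\int_{\R^k}e^{\phi(u)}\,du.
\end{equation}
The function $\phi$ is concave, with $\phi(0)=0$ and Hessian $-\ddot A(\theta+u/s)$ wherever it is finite. Its gradient at the origin is
\[
z=\frac{T_n+\tau-(n+m)\dot A(\theta)}{\sqrt{n+m}}.
\]

\begin{lemma}\label{sandwich}
Suppose that the closed ball of radius $\delta$ about $\theta$ lies in $\Theta$, and that on this ball the eigenvalues of $\ddot A$ lie in $[2a,2b]$, where $a>0$. Put $R=1+|z|$. If $\delta s\ge\max(1,R/a)$, then for all $u\in\R^k$
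\begin{equation}\label{bounds}
e^{-R-b}\,\mathbf 1\{|u|\le1\}\;\le\;e^{\phi(u)}\;\le\;e^{R^2/(4a)}\,e^{-|u|}.
\end{equation}
\end{lemma}

\begin{proof}
For $|u|\le\delta s$, Taylor's theorem gives
\[
-|z||u|-b|u|^2\;\le\;\phi(u)\;\le\;|z||u|-a|u|^2.
\]
Since $\delta s\ge1$, the left inequality gives the lower bound. The right inequality says that $\phi(u)+|u|\le|u|(R-a|u|)$. This is at most $R^2/(4a)$, and it is at most $0$ when $|u|=\delta s$. Finally, if $|u|>\delta s$, put $\lambda=\delta s/|u|$. Concavity and $\phi(0)=0$ give $\lambda\phi(u)\le\phi(\lambda u)\le-\lambda|u|$, so $\phi(u)+|u|\le0$.
\end{proof}

Suitable $\delta$, $a$ and $b$ exist at every $\theta\in\Theta$, because $\Theta$ is open and $\ddot A$ is continuous and positive definite. For fixed $\theta$ they depend on neither $n$ nor the data. Since no sampling assumption was made, (\ref{rescale}) and the lemma apply equally to model $N$, whether or not it is true, with $(\ell,B,\M T_n,\upsilon,w,\rho_N)$ in place of $(k,A,T_n,\tau,m,\rho)$.

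\subsection*{Proof of Theorem \ref{flex}}

By the strong law of large numbers we may fix a sample path on which $T_n/n\to t$. By the inverse function theorem, $\dot A$ has a continuous inverse near $t$. For large $n$ the point $\hat\theta_n=\dot A^{-1}\big((T_n+\tau)/(n+m)\big)$ is therefore defined, and $\hat\theta_n\to\theta_0$. At $\theta=\hat\theta_n$ we have $z=0$, so by strict concavity this point is the unique MAP estimate.

Choose $\delta$, $a$ and $b$ so that the closed ball of radius $2\delta$ about $\theta_0$ lies in $\Theta$ and the eigenvalue bounds hold on it. For large $n$, Lemma \ref{sandwich} applies at $\hat\theta_n$ with $R=1$, giving $e^{\phi(u)}\le e^{1/(4a)}e^{-|u|}$. For fixed $u$ and large $n$, Taylor's theorem gives $\phi(u)=-\frac12\langle u,\ddot A(\xi_n)u\rangle$ with $\xi_n\to\theta_0$. By dominated convergence,
\[
\int e^{\phi(u)}\,du\;\to\;\int e^{-\frac12\langle u,\ddot A(\theta_0)u\rangle}\,du=\bigg(\det\frac{\ddot A(\theta_0)}{2\pi}\bigg)^{-1/2}.
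\]
Substituting in (\ref{rescale}) gives the first limit, and (\ref{identity}) gives the second.\qed

\subsection*{Proof of Theorem \ref{main}}

We apply Lemma \ref{sandwich} to $F$ at $\theta_0$ and to $N$ at $\tilde\eta_0$. By (\ref{match}), the two vectors $z$ are
\[
\frac{\sqrt n\,W_n+\tau-mt}{\sqrt{n+m}}\qquad\text{and}\qquad\frac{\sqrt n\,\M W_n+\upsilon-w\M t}{\sqrt{n+w}}.
\]
In both models $R$ is thus at most a constant times $1+|W_n|$. So if $C$ is a large enough constant, the lemma applies to both whenever $C(1+|W_n|)\le\sqrt n$.

Under this condition, integrating (\ref{bounds}) shows that $|\log\int e^\phi|$ is at most a constant times $R^2$. Substitute this in (\ref{rescale}), where the prior terms are constants and $\log(n+m)$ and $\log(n+w)$ differ from $\log n$ by bounded amounts. After enlarging $C$ we obtain
\[
\Big|\F_F(\theta_0)-\frac k2\log n\Big|+\Big|\F_N(\tilde\eta_0)-\frac\ell2\log n\Big|\le C(1+|W_n|)^2.
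\]
The log-likelihood ratio at these two points is exactly
\[
\langle\Delta,T_n\rangle-n\big(A(\theta_0)-A(\M^\top\tilde\eta_0)\big)=nK+\sqrt n\,\langle\Delta,W_n\rangle.
\]
Together with (\ref{identity}), the last two displays prove (\ref{master}).

Now $\mathbb E|W_n|^2=\mathrm{tr}\,\ddot A(\theta_0)$ for every $n$, so $W_n=O_p(1)$ by Chebyshev's inequality. Hence (\ref{master}) holds with probability tending to one, and its right-hand side is $O_p(1)$. Dividing by $n$ gives the limit in (\ref{linear}), whose positivity was shown in Section \ref{nested}. If $\theta_0\in\M^\top(\mathcal E)$, then $K=0$ and $\Delta=0$, and dividing by $\log n$ gives (\ref{logarithmic}). This proves the theorem as PNP state it.

For the almost sure version, replace Chebyshev's inequality by the law of the iterated logarithm: partial sums of i.i.d.\ centered real variables with finite variance are almost surely $O(\sqrt{n\log\log n})$ \citep{HW}. Applied to each coordinate, it gives $|W_n|^2=O(\log\log n)$ almost surely. Then (\ref{master}) holds for all large $n$ with right-hand side $o(\log n)$, and the same two divisions finish the proof.\qed

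\end{document}
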